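# DNA-Based Storage with Synthesis Crosstalk: Capacity Beyond the Shuffling Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of DNA storage, $M$ molecules of length $L=\beta\log M$ over an alphabet of size $q$ are read in random order. Even without noise, at most $(\log q-1/\beta)^+$ bits per symbol can be stored. But molecules are synthesized side by side on an array, and the errors in one can depend on its neighbors. We introduce a model of this crosstalk, in which reads are independent given the written sequences, and show that the limit can then be exceeded.

For symmetric substitution crosstalk below an explicit noise level, we characterize the capacity with any fixed number of reads per molecule. For every substitution law that distinguishes the written symbols, we find the threshold on $\beta$ above which deep sequencing approaches the full $\log q$ bits per symbol. Above this threshold, shuffling costs exactly nothing at every sufficiently large fixed depth. We also give the deep-coverage capacity of a binary model in closed form, and extend the gain to weak insertions caused by stray light from one neighbor when $\beta>8/7$.

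## 1 Introduction

A DNA archive consists of many short molecules kept in one container, and a sequencer returns noisy copies of them in no particular order. Shomorony and Heckel [1] quantified what this loss of order costs. With $M$ molecules of length $L=\beta\log M$ over an alphabet of size $q$, counting the possible multisets gives

$$R\le(\log q-1/\beta)^+ \tag{1}$$

bits per synthesized symbol, where logarithms are in base 2. The term $1/\beta$ is the cost of writing an index on every molecule. They proved that indexing is optimal without noise, and also for single reads through a low-noise binary symmetric channel. In their model noise can only lower the capacity, so (1) holds at every noise level and sequencing depth.

The bound rests on one assumption: permuting the written molecules does not change the law of the output. Array synthesis need not satisfy it. Each sequence is grown in many copies on its own spot of a chip, one layer at a time, and light or reagent meant for one spot can reach the next [11, 12]. The errors in a read then depend on the sequences that were grown beside it. This happens in light-directed synthesis, the cheap but error-prone technology that [1] singles out for future systems.

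Such *crosstalk* is normally treated as a defect. It is also a record of the layout of the chip, and this record survives shuffling. Our goal is to determine how much of the lost order it gives back.

### 1.1 Contributions

We study a channel in which the molecules occupy the spots of a $d$-dimensional array. Each symbol of a read is drawn from a law that depends on the symbols written in the same layer at nearby spots. The decoder sees only the multiset of reads.

**Capacity at a fixed coverage depth:** Suppose each spot gives $k$ reads, and the error law is symmetric with entropy at most $\log q-1/\beta$. Theorem 1 shows that

$$C=\sup_\pi\ \min\big\{k(I_1-1/\beta),\ \ I_k-1/\beta,\ \ \bar I_k\big\}.$$

Here $\pi$ is a translation-invariant law for one layer of the array. The quantities $I_1$, $I_k$ and $\bar I_k$ are the information in one read, in the reads of one spot, and per spot in all the reads. The last term has no index cost.

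For example, let $\beta=5$, and let each bit be replaced by the bit of one fixed neighbor with probability $0.02$, which is an error rate of 1%. With 25 reads per spot the capacity exceeds $1-10^{-12}$. The capacity of the error-free channel is $0.8$.

**When shuffling is free:** Theorem 2 covers every error law that distinguishes the written symbols, symmetric or not. It gives an explicit threshold on $\beta$. Above it, the capacity tends to $\log q$ as the coverage grows, and for all large $k$ it *equals* the capacity without shuffling. Below it, the capacity stays away from $\log q$ at every coverage. Crosstalk of arbitrarily small strength can suffice.

**A closed form at deep coverage:** Theorem 3 treats binary molecules when only strands at the rim of a spot suffer crosstalk, and all reads suffer independent bit flips. We find the supremum of the capacity over coverage for every $\beta$. Without the bit flips it is at least $\min\{1,2(1-1/\beta)\}$, and so exceeds (1) for every $\beta>1$.

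**Insertions:** Stray light inserts nucleotides rather than replacing them. Theorem 4 considers light leaking from one neighbor with probability $\epsilon$. For $\beta>8/7$ and a suitable coverage of order $1/\epsilon$, the capacity tends to 2 bits per nucleotide as $\epsilon\to0$.

Whenever the capacity exceeds (1), indexing every molecule is strictly suboptimal. Good codes must then use different placements of the same molecules to represent different messages.

### 1.2 Related literature

The model of [1] was extended to repeated noisy reads by Lenz et al. [2] and by Weinberger and Merhav [3]. Liu and Raviv [4] recently determined the capacity of the single-read binary symmetric case for all parameters. Goyal et al. [5] added synthesis errors shared between reads of a strand, and Wang and Guruswami [6] gave low-complexity codes. All these channels are invariant under permutations of the molecules, so they obey (1).

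The closest work in spirit is coded shotgun sequencing, by Ravi, Vahid and Shomorony [7]. There, overlaps between reads of one long molecule reduce the cost of disorder. In our setting only short molecules are written, and errors play the role of overlaps. Assembly from local views was studied for labeled graphs and lattices by Mossel and Ross [8]. The idea of recovering positions from sequenced records of adjacency is that of DNA microscopy [9, 10]. Crosstalk has long been minimized in array design [11] and was measured in [12]. We know of no earlier study of its effect on storage capacity.

Our converse begins with the entropy decomposition of [1]. Its basic inequality, Lemma 3, is a version for general channels of the bound in [4], which also uses a short description of the law of one read. The minimum over partitions that appears below is the Dilworth truncation of a submodular function, familiar from secret-key agreement [13]. Our treatment of insertions uses the standard device of revealing block boundaries [14].

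## 2 Problem setting and channel models

We write $b=1/\beta$ and $[k]=\{1,\dots,k\}$. The letter $H$ denotes both entropy and the binary entropy function.

The *spots* are the points of the torus $(\mathbb Z/n\mathbb Z)^d$, so $M=n^d$. A codeword assigns a string $x_v\in\Sigma^L$ to each spot $v$, where $|\Sigma|=q\ge2$ and $L=\lfloor\beta\log M\rfloor$. The symbols $(x_{v,t})_v$ form *layer* $t$.

Fix a neighborhood $\mathcal N\subseteq\{-\rho,\dots,\rho\}^d$ containing $0$, a finite output alphabet $\mathcal Y$, and a finite set $\mathcal T$ of read types. A type may describe, for instance, where in its spot a strand grew. Each type $\tau$ has a kernel $W_\tau(y|a)$, with $a\in\Sigma^{\mathcal N}$ and $y\in\mathcal Y$. The *array channel* acts as follows.

1. Independently for each spot, the numbers of reads $(N_{v,\tau})_{\tau\in\mathcal T}$ are drawn from a distribution $Q$. We assume that all moments of $Q$ are finite.
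2. Each read of type $\tau$ from spot $v$ is drawn independently from $\prod_{t=1}^L W_\tau(y_t\,|\,x_{v+\mathcal N,t})$.
3. The decoder receives the multiset of all reads, without their spots or types.

The rate of a code $\mathcal C$ is $\log|\mathcal C|/(ML)$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability as $n\to\infty$, all other parameters being fixed. We write $C_{\rm ord}\ge C$ for the capacity when the decoder is told the origin of every read.

With one type and $\mathcal N=\{0\}$, this is the channel of [1]. The simplest example with crosstalk is the binary *copy kernel*. It has $\mathcal N=\{0,e_1\}$, and outputs $a_{e_1}$ with probability $\epsilon$ and $a_0$ otherwise.

## 3 Storage capacity of the array channel

Our expressions refer to a single layer $X=(X_v)$ with some law $\pi$. A *slot* $s=(v,\tau,j)$ stands for the $j$th read of type $\tau$ from $v\in\mathbb Z^d$. Given $X$, let the symbols $Y_s\sim W_\tau(\cdot|X_{v+\mathcal N})$ be independent. For a finite set $B$ of slots, put

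$$I_\pi(B)=I(X;Y_B)=H(Y_B)-\sum_{s\in B}H(Y_s|X).$$

This function is nondecreasing and submodular in $B$, and concave in $\pi$.

Let $\Lambda_r=[r]^d$. Fix one type and omit it from the notation. For translation-invariant $\pi$ on $\Sigma^{\mathbb Z^d}$, define

$$I_j(\pi)=I_\pi(\{0\}\times[j]),\qquad \bar I_k(\pi)=\lim_{r\to\infty}r^{-d}I_\pi(\Lambda_r\times[k]),$$

$$R_k(\pi)=\min\big\{k(I_1(\pi)-b),\ \ I_k(\pi)-b,\ \ \bar I_k(\pi)\big\}.$$

The limit exists, as shown in Section 3.2. Since $I_j$ depends only on the law of $X_{\mathcal N}$, we also apply it to laws on $\Sigma^{\mathcal N}$. A kernel is *symmetric* if $\Sigma=\mathcal Y=\mathbb Z_q$ and $W(y+c\,|\,a+c\mathbf 1)=W(y|a)$ for all $y,a,c$.

**Theorem 1.**

(a) *For every array channel, type $\tau$, integer $k\ge1$ and translation-invariant $\pi$,*

$$C\ \ge\ \frac{\mathbb E\min\{N_{0,\tau},k\}}{k}\,R_k(\pi).$$

(b) *Suppose there is one type, every spot gives exactly $k$ reads, $W$ is symmetric, and $H(W(\cdot|a))\le\log q-b$ for all $a$. Then*

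$$C=\sup_\pi R_k(\pi),$$

*where the supremum is over translation-invariant laws.*

The three terms correspond to three degrees of assembly. In the first, every read is placed on its own, at a cost of $\log M$ bits. In the second, the reads of a spot are grouped, and the cost is paid once per spot. In the third, the groups from adjacent spots are dependent enough to be fitted together, and one index serves an arbitrarily large patch of the array. For a binary symmetric channel with $k=1$ and no crosstalk, the formula gives the value $1-H(p)-1/\beta$ of [1, 4].

### 3.1 Bounds from finite boxes

Let $\Lambda_r^+=\{1-\rho,\dots,r+\rho\}^d$, which has $V=(r+2\rho)^d$ points. Let $\mathcal S$ be the random set of slots $(v,\tau,j)$ with $v\in\Lambda_r$ and $j\le N_{v,\tau}$. For a law $\pi$ on $\Sigma^{\Lambda_r^+}$ and a set $A$ of slots in $\Lambda_r$, define

$$\Psi_\pi(A)=\min_{\Pi}\sum_{B\in\Pi}\big(I_\pi(B)-b\big),\qquad \Phi_\pi(A)=\min_{\Pi}\sum_{B\in\Pi}\big(I_\pi(B)-b\big)^+.$$

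Here $\Pi$ ranges over the partitions of $A$, and both quantities are $0$ for $A=\emptyset$. The next two lemmas hold for every array channel and every $r$. They are proved in the appendices.

**Lemma 1.** *For every $\pi$, we have $C\ge V^{-1}\,\mathbb E\max_{A\subseteq\mathcal S}\Psi_\pi(A)$.*

**Lemma 2.** *We have $C\le r^{-d}\sup_\pi\mathbb E\,\Phi_\pi(\mathcal S)$.*

These bounds meet as $r\to\infty$. Indeed, take $A=\{s\in\mathcal S:I_\pi(\{s\})>b\}$. Extending a partition of $A$ by singletons shows that $\Phi_\pi(\mathcal S)\le\Psi_\pi(A)$. What remains is to solve the optimization over partitions on an unbounded array.

### 3.2 Achievability

We prove Theorem 1(a). Fix $\pi$ and write $R=R_k(\pi)$. The main step is the inequality

$$I_\pi(B)-b\ \ge\ \frac{|B|}{k}R\qquad\text{for every finite nonempty }B\subseteq\mathbb Z^d\times[k]. \tag{2}$$

Order $\mathbb Z^d$ lexicographically. For $0\le j\le k$, let

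$$J_j=\inf_F\Big[I_\pi\big(F\cup(\{0\}\times[j])\big)-I_\pi(F)\Big],$$

where $F$ ranges over the finite subsets of $\{v<0\}\times[k]$. The slots of a spot are exchangeable, so submodularity makes each bracket concave in $j$. Thus $J_j$ is concave with $J_0=0$, and $J_j\ge jJ_k/k$.

Now build up $\Lambda_r\times[k]$ one spot at a time, in order. Every increment of $I_\pi$ lies between $J_k$ and $I_k$. Given $\eta>0$, choose an $F$ that attains $J_k$ within $\eta$. For all but $O(r^{d-1})$ spots, the slots already added contain the corresponding translate of $F$, so the increment is at most $J_k+\eta$. Hence $\bar I_k$ exists and equals $J_k$.

To prove (2), build up $B$ in the same order. Suppose its first spot has $j$ slots. The function $j\mapsto I_j-b-jR/k$ is concave and is nonnegative at $j=1$ and $j=k$. So this spot contributes at least $b+jR/k$. Any later spot with $j$ slots contributes at least $J_j\ge j\bar I_k/k\ge jR/k$. Summing gives (2).

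It follows that $\Psi_\pi(A)\ge|A|R/k$ for every $A\subseteq\Lambda_r\times[k]$. Apply Lemma 1 with $A$ consisting of the first $\min\{N_{v,\tau},k\}$ slots of type $\tau$ at each spot, and let $r\to\infty$. ∎

### 3.3 Converse

We prove Theorem 1(b), where $\mathcal S=\Lambda_r\times[k]$. Let $\pi$ be any law on $\Sigma^{\Lambda_r^+}$, and let $\pi_v$ be the law of $X_{v+\mathcal N}$.

Add one uniform element of $\mathbb Z_q$ to all coordinates of $X$. By symmetry and concavity, this does not decrease any $I_\pi(B)$. We may therefore assume that every $Y_s$ is uniform. The entropy condition then gives $I_\pi(B)\ge b$ for all nonempty $B$. Partitioning $\mathcal S$ into singletons, into spots, or into one block yields

$$\Phi_\pi(\mathcal S)\le\min\Big\{k\sum_{v\in\Lambda_r}(I_1(\pi_v)-b),\ \sum_{v\in\Lambda_r}(I_k(\pi_v)-b),\ I_\pi(\mathcal S)\Big\}.$$

Tile $\mathbb Z^d$ with translates of $\Lambda_r^+$, fill them with independent samples of $\pi$, and shift the tiling uniformly at random. The resulting law $\bar\pi$ is translation invariant. Concavity and the independence of the tiles give

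$$I_j(\bar\pi)\ge\frac1V\sum_{v\in\Lambda_r}I_j(\pi_v),\qquad \bar I_k(\bar\pi)\ge\frac1V I_\pi(\mathcal S). \tag{3}$$

Therefore $\Phi_\pi(\mathcal S)\le VR_k(\bar\pi)+kb(V-r^d)$. Since $V/r^d\to1$, Lemma 2 completes the proof. ∎

The same tiling bounds the capacity without shuffling. Fano's inequality and subadditivity over boxes and layers give $C_{\rm ord}\le r^{-d}\sup_\pi I_\pi(\Lambda_r\times[k])$. The inequalities (3) do not use symmetry. So for every kernel, with $k$ reads per spot,

$$C_{\rm ord}\le\sup_\pi\bar I_k(\pi). \tag{4}$$

## 4 When shuffling is free

Consider one read type with an arbitrary kernel $W$. We say that $W$ *distinguishes symbols* if $W(\cdot|a)\ne W(\cdot|a')$ whenever $a_0\ne a'_0$. This holds, for example, if the written symbol is always the unique most likely output.

Let $\phi(a)=W(\cdot|a)$, regarded as an element of a finite set of distributions. Let $U$ be uniform on $\Sigma^{\mathcal N}$ and $Y\sim W(\cdot|U)$. Define

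$$I^\circ=I(U;Y),\qquad \sigma=H(\phi(U)\,|\,U_0).$$

The quantity $\sigma$ measures what the error statistics at a spot reveal about its neighbors. It vanishes exactly when there is no crosstalk. It depends on which patterns have different error laws, and not on how different those laws are.

**Theorem 2.** *Suppose there is one type and $W$ distinguishes symbols.*

(a) *If $b<I^\circ$, then $\liminf C\ge\log q-(b-\sigma)^+$ along any sequence of sampling distributions for which $N_0\to\infty$ in probability.*

(b) *If $b<\min\{I^\circ,\sigma\}$ and every spot gives exactly $k$ reads, then $C=C_{\rm ord}$ for all sufficiently large $k$.*

(c) *If $b>\min\{I^\circ,\sigma\}$, then $\sup_Q C<\log q$.*

The threshold is thus $\beta=1/\min\{I^\circ,\sigma\}$. Part (a) covers Poisson sampling of growing mean. It also shows that, when $b<I^\circ$, any crosstalk at all leads to a capacity above (1).

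As an example, take binary molecules whose flip probability is below $1/2$ and strictly increasing in the number of disagreeing neighbors. Then $\sigma$ is the entropy of that number, which is at least $1$. The only requirement left is $b<I^\circ$, which says that one read carries more than $\log M$ bits.

### 4.1 Achievability

From $k$ independent samples of $W(\cdot|a)$, one can identify $\phi(a)$ with an error probability that tends to zero uniformly in $a$. By Fano's inequality, there are numbers $\eta_k\to0$ such that $H(\phi(X_{\mathcal N})\,|\,Y_{\{0\}\times[k]})\le\eta_k$ for every input law. Since $\phi(X_{\mathcal N})$ determines $X_0$,

$$I_k(\pi)\ge H(\phi(X_{\mathcal N}))-\eta_k,\qquad h(\pi)-\eta_k\le\bar I_k(\pi)\le h(\pi), \tag{5}$$

where $h(\pi)$ is the entropy per spot of $\pi$.

For the uniform i.i.d. law, $H(\phi(X_{\mathcal N}))=\log q+\sigma$ and $h(\pi)=\log q$. If $b<I^\circ$, the first term of $R_k$ tends to infinity. Hence $R_k\ge\log q-(b-\sigma)^+-\eta_k$ for large $k$, and Theorem 1(a) gives part (a).

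For part (b), the uniform law shows that the supremum in (4) may be restricted to laws with $\bar I_k(\pi)\ge\log q-\eta_k$. For such a law, the chain rule and (5) give

$$H(X_{\mathcal N})\ge|\mathcal N|\,h(\pi)\ge|\mathcal N|(\log q-\eta_k).$$

By Pinsker's inequality, the law of $X_{\mathcal N}$ tends to the uniform law as $k\to\infty$, uniformly over these $\pi$. So $I_1(\pi)\to I^\circ>b$ and $I_k(\pi)-b\ge\log q+\sigma-b-o(1)$. For large $k$, the first two terms of $R_k(\pi)$ therefore exceed $\log q$, and $R_k(\pi)=\bar I_k(\pi)$. Theorem 1(a) and (4) now give $C\ge C_{\rm ord}$. ∎

### 4.2 Converse

For a law $\nu$ on $\Sigma^{\mathcal N}$, let $g(\nu)=(H_\nu(\phi)-b)^+$ if $I_1(\nu)>b$, and let $g(\nu)=0$ otherwise.

Given a law $\pi$ on $\Sigma^{\Lambda_r^+}$, put all slots of spot $v$ into one block if $I_1(\pi_v)>b$, and into singletons otherwise. The reads of a spot depend on $X$ only through $\phi(X_{v+\mathcal N})$. So, whatever the numbers of reads are,

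$$\Phi_\pi(\mathcal S)\le\sum_{v\in\Lambda_r}g(\pi_v).$$

Under the hypothesis of (c), there is an $\eta>0$ such that $g\le\log q-\eta$ in a neighborhood of the uniform law. Since $g$ is bounded, Pinsker's inequality gives a constant $K$ such that

$$g(\nu)\le\log q-\eta+K\,D(\nu\|{\rm unif})\qquad\text{for all }\nu.$$

Put $\Delta=r^{-d}D(\pi\|{\rm unif})$. Each coordinate lies in at most $|\mathcal N|$ neighborhoods, so Shearer's inequality gives $\sum_vD(\pi_v\|{\rm unif})\le|\mathcal N|r^d\Delta$. The one-block partition also gives $\Phi_\pi(\mathcal S)\le H(\pi)$. Thus

$$r^{-d}\Phi_\pi(\mathcal S)\le\frac V{r^d}\log q-\max\{\Delta,\ \eta-K|\mathcal N|\Delta\}\le\frac V{r^d}\log q-\frac{\eta}{1+K|\mathcal N|}.$$

The constants do not depend on $Q$ or $r$, so Lemma 2 proves (c). ∎

## 5 Crosstalk at the rim of a spot

Crosstalk may affect only the strands that grow near the edge of a spot, and sequencing adds errors of its own. Let $\Sigma=\{0,1\}$, $0\le p<1/2$ and $0<\epsilon<1/2$. The *rim channel* has $2d+1$ read types.

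- A *core* read is $x_v$ passed through a BSC$(p)$.
- A *rim* read in direction $e\in\{\pm e_1,\dots,\pm e_d\}$ takes each bit from $x_{v+e}$ with probability $\epsilon$ and from $x_v$ otherwise. It is then passed through a BSC$(p)$.

Put $p'=p(1-\epsilon)+(1-p)\epsilon$, so that $p<p'<1/2$.

**Theorem 3.** *If $b\ge1-H(p)$, the rim channel has capacity zero for every $Q$. Otherwise, in every dimension $d$,*

$$\sup_QC=\max\{1-b,\ H(\delta^*)\},\qquad \delta^*=\min\Big\{\frac12,\ \frac{1-H(p)-b}{H(p')-H(p)}\Big\}.$$

*The supremum is approached whenever the number of reads of each type tends to infinity in probability.*

Thus the fraction of rim reads can be any fixed positive number below one. The limit equals $1$ exactly when $b\le1-\frac12(H(p)+H(p'))$. For $p=0$, we have $H(\delta^*)\ge2\delta^*\ge\min\{1,2(1-b)\}$.

When $\delta^*<1/2$, rim reads between independent uniform molecules are too noisy to be useful. To attain $H(\delta^*)$, the code makes consecutive molecules of a row similar, and stores the data in their differences.

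### 5.1 Achievability

Use Theorem 1(a) and (5). Core reads with uniform inputs give $R_k\to1-b$.

For the second value, take $\delta<\delta^*$. Let the rows in direction $e_1$ be independent stationary Markov chains with flip probability $\delta$, and use the rim reads in that direction. Then

$$I_1=1-(1-\delta)H(p)-\delta H(p')>b.$$

The four values of $(a_0,a_{e_1})$ give four different output laws. By (5), $I_k\ge1+H(\delta)-\eta_k$ and $\bar I_k\to H(\delta)$. Since $b<1$, we get $R_k\to H(\delta)$. Finally let $\delta\to\delta^*$. ∎

### 5.2 Converse

Every slot has $I_\pi(\{s\})\le1-H(p)$. If this is at most $b$, the partition into singletons gives $\Phi_\pi(\mathcal S)=0$, and $C=0$ by Lemma 2.

Otherwise fix $\pi$ and $\mathcal S$. Call a rim slot $s$ *live* if $I_\pi(\{s\})>b$. If a live slot involves spots $u$ and $v$, and $\delta=\Pr(X_u\ne X_v)$, then

$$b<1-(1-\delta)H(p)-\delta H(p').$$

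It follows that $H(X_u\oplus X_v)=H(\delta)\le H(\delta^*)$.

Join two points of $\Lambda_r^+$ when a live slot involves both. For each connected component, form one block from its core slots and its live rim slots. Leave the other rim slots as singletons, which contribute nothing to $\Phi_\pi$.

A component with $m$ points has a spanning tree, so its symbols have entropy at most $1+(m-1)H(\delta^*)$. Its block therefore contributes at most

$$1-b+(m-1)H(\delta^*)\le m\max\{1-b,H(\delta^*)\}.$$

Summing over the components and applying Lemma 2 with $r\to\infty$ finishes the proof. ∎

## 6 Insertions caused by stray light

In light-directed synthesis the nucleotides are supplied in turn, and a spot is illuminated when its own nucleotide is due. Light from a neighbor then adds an extra nucleotide.

We model this with $\Sigma=\{0,1,2,3\}$, supplied in increasing order within each layer. Independently for each read from spot $v$ and each layer $t$, a *leak* occurs with probability $\epsilon$. If there is a leak and $x_{v,t}\ne x_{v+e_1,t}$, the strand receives both letters, in increasing order. Otherwise it receives $x_{v,t}$. The read is the resulting string, with no marks between layers.

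**Theorem 4.** *Fix $\beta>8/7$ and $\kappa>0$ with $\frac78(1-e^{-\kappa})>1/\beta$. With $k=\lceil\kappa/\epsilon\rceil$ reads per spot, the capacity of the stray-light channel satisfies*

$$C\ge2-O\big(\sqrt\epsilon\,\log(1/\epsilon)\big)\qquad\text{as }\epsilon\to0.$$

Without leaks the capacity is $2-1/\beta$ at this coverage. For $\beta=5$, one can take $\kappa=0.3$.

### 6.1 Reduction to an array channel

Divide the layers into $L'=\lfloor L/\ell\rfloor$ segments of length $\ell=\lceil\epsilon^{-3/2}\rceil$, and fill the remaining layers with zeros. Suppose first that the segment boundaries are marked in every read. This gives an array channel over the alphabet $\Sigma^\ell$, with $L$ replaced by $L'$ and $b$ by $\ell b$. Let $R_k$ refer to this channel with uniform i.i.d. inputs.

The proof of Lemma 1 uses memorylessness along the molecule only to evaluate the log-likelihood ratios in (10). For a set $B$ of slots, let $Y_B$ be the actual reads and $\tilde Y_B$ the marked reads. Each read has at most $(\ell+1)^{L'}$ markings. So, with probability at least $1-1/L$,

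$$P(\tilde Y_B\,|\,Y_B)\ge L^{-1}(\ell+1)^{-|B|L'}.$$

Also $P(Y_B|X)\ge P(\tilde Y_B|X)$. Removing the marks therefore lowers the ratio for $B$ in (10) by at most $|B|L'\log(\ell+1)+\log L$. The proofs of Lemma 1 and Theorem 1(a) then give

$$C\ge\frac{R_k-k\log(\ell+1)}{\ell}. \tag{6}$$

Let $x,x'\in\Sigma^\ell$ be independent uniform segments written at a spot and at its neighbor. Let $Y^k$ be the $k$ reads of this segment. We show below that

$$I(x';Y^k\,|\,x)\ge\ell\big(\tfrac78(1-e^{-\kappa})-o(1)\big)\qquad\text{as }\epsilon\to0. \tag{7}$$

One read determines $x$ once we know, for each layer, whether a letter was inserted before it, after it, or not at all. This information has entropy at most $\ell\xi$, where $\xi=H(\epsilon)+\epsilon$. Hence $I_1$, $\bar I_k$ and $I(x;Y^k)$ are all at least $\ell(2-\xi)$.

Since $I_k=I(x;Y^k)+I(x';Y^k|x)$, inequality (7) gives $I_k-\ell b\ge\ell(2-\xi)$ for small $\epsilon$. Also $k(I_1-\ell b)\ge2\ell$ for small $\epsilon$. So $R_k\ge\ell(2-\xi)$, and (6) proves the theorem.

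### 6.2 Reading the neighbor from the insertions

It remains to prove (7). Given $x$, scan a read from left to right, matching a letter to the next unmatched letter of $x$ whenever the two agree. The number of letters left over equals the number of insertions. If a letter $c$ is left over between the matches of $x_t$ and $x_{t+1}$, then

- guess $x'_t=c$ if $c>\max\{x_t,x_{t+1}\}$;
- guess $x'_{t+1}=c$ if $c<\min\{x_t,x_{t+1}\}$.

Let $w=\lceil\log\ell\rceil$. Call a read *good* if $x$ has no run of length $w$ and the leaks of the read are more than $w+1$ layers apart.

Consider a letter $c$ inserted between $x_t$ and $x_{t+1}$ in a good read. If $c\ne x_{t+1}$, it is left over in that gap. If $c=x_{t+1}$, a letter is left over at the end of that run, where it produces no guess. In both cases the scan is back in step before the next insertion. A letter in this gap comes from layer $t$ only if $c>x_t$, and from layer $t+1$ only if $c<x_{t+1}$. So every guess from a good read is correct.

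A read is bad with probability at most $\ell4^{1-w}+\ell(w+1)\epsilon^2=o(1)$. Its number of leaks has second moment at most $2(\epsilon\ell)^2$. Let $Z$ be the total number of leaks in bad reads. By Cauchy–Schwarz, $\mathbb EZ=o(k\epsilon\ell)=o(\ell)$. There are at most $Z$ wrong guesses.

Call a layer $1<t<\ell$ *visible* if $x'_t>\max\{x_t,x_{t+1}\}$ or $x'_t<\min\{x_{t-1},x_t\}$. These events are disjoint, and each has probability $\frac14\sum_{c=0}^3(c/4)^2=7/32$. A visible layer receives a guess if a good read leaks there. Some read leaks in a given layer with probability at least $1-e^{-\kappa}$, independently of $x$ and $x'$. So the set $T$ of layers with a guess satisfies

$$\mathbb E|T|\ge\tfrac7{16}(1-e^{-\kappa})(\ell-2)-\mathbb EZ.$$

Keep one guess for each layer in $T$. The set of layers where it is wrong has expected size $o(\ell)$, and hence entropy $o(\ell)$. Therefore $H(x'|x,Y^k)\le2(\ell-\mathbb E|T|)+o(\ell)$, which gives (7). ∎

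## 7 Discussion

### 7.1 Storage-recovery tradeoff

In the noise-free model of [1], extra reads only recover molecules that have not yet been sampled, so little is gained from high coverage. With crosstalk, extra reads also recover the order. For the copy kernel this tradeoff is explicit.

**Corollary 1.** *Consider the copy kernel with $0<\epsilon<1/2$, $b\le1-H(\epsilon)$ and $k$ reads per spot. Put $m=(1-\epsilon)^k$ and*

$$F=\max_{0\le\delta\le1}\min\big\{k(1-\delta H(\epsilon)-b),\ \ 1-b+H(\delta(1-m))-\delta H(m),\ \ H(\delta)\big\}.$$

*Then $F-\eta\le C\le F$, where $\eta=H\big(\min\{1/2,\,(4\epsilon(1-\epsilon))^{k/2}\}\big)$.*

*Proof.* Theorem 1(b) applies. By concavity we may take $\pi$ invariant under flipping all bits. Let $\delta=\Pr(X_0\ne X_{e_1})$, so that $I_1=1-\delta H(\epsilon)$.

Given $X_0$, the $k$ outputs form a Z-channel for $X_0\oplus X_{e_1}$ that misses a disagreement with probability $m$. Hence

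$$I_k=1-H(X_0|Y^k)+H(\delta(1-m))-\delta H(m).$$

Majority voting, the Chernoff bound and Fano's inequality give $H(X_0|Y^k)\le\eta$. Finally, $h(\pi)-\eta\le\bar I_k\le h(\pi)\le H(\delta)$, and independent Markov rows have $h(\pi)=H(\delta)$. ∎

For $\beta=5$, $\epsilon=0.02$ and $k=25$, the middle term at $\delta=1/2$ is about $1.03$. So $F=1$, while $\eta<10^{-12}$. This is the example of Section 1.1.

If synthesizing a symbol costs $10^4$ times as much as sequencing one, the lower estimate in [1], the cost per stored bit is $(10^4+k)/R$. It is about $10{,}025$ in this example. It is at least $12{,}500$ for any scheme that obeys (1).

### 7.2 Outlook

The model is idealized and has not been fitted to sequencing data. It treats reads as coming from distinct synthesized strands, whereas PCR copies of one strand share its crosstalk errors. The decoder of Appendix A uses polynomially many look-ups in tables of polynomial size, but the degree is large, and practical codes remain to be designed.

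Theorem 2 does not settle the case $b=I^\circ\le\sigma$. Theorem 4 does not allow deletions, which are frequent in light-directed synthesis. The main open question is how much of the order can be recovered when weak crosstalk is mixed with a fixed rate of deletions.

## A Proof of Lemma 1

We have $0\le\max_A\Psi_\pi(A)\le V\log q$. By bounded convergence, we may restrict $A$ to the finite family $\mathcal A$ of sets of slots $(v,\tau,j)$ with $v\in\Lambda_r$ and $j$ at most a large constant. Put

$$\psi(\mathcal S)=\max_{A\in\mathcal A,\,A\subseteq\mathcal S}\Psi_\pi(A),\qquad \bar\psi=\mathbb E\,\psi(\mathcal S).$$

We may assume $\bar\psi>0$, and we show that $C\ge\bar\psi/V$.

Place $(1-o(1))M/V$ disjoint translates of $\Lambda_r^+$, called *tiles*, in the torus. Write a fixed string on the remaining spots. In the random code below, the contents of the tiles are independent, each with $L$ independent layers of law $\pi$. For a content $x$ and a set $B$ of slots, let $W_B(y|x)$ be the law of the full-length reads in these slots. Let $P_B(y)$ be its average over $x$.

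**Scores.** For a $j$-tuple $y$ of strings, let $\mu_j(y)$ be the expected number of ordered $j$-tuples of distinct reads in the whole pool that equal $y$. The expectation includes the random contents. Given the pool, define

$${\rm sc}(x)=\max\Big\{0,\ \max_{A,\,y}\log\frac{W_A(y|x)}{\mu_{|A|}(y)}\Big\}.$$

Here $A\in\mathcal A$ is nonempty, with its slots in a fixed order, and $y$ ranges over the ordered $|A|$-tuples of distinct reads in the pool.

**A false content scores low.** Let $\Gamma=1+\sum_{A,y}P_A(y)/\mu_{|A|}(y)$, with the same ranges. If $X'$ is a random content independent of the pool, then

$$\mathbb E\big[2^{{\rm sc}(X')}\,\big|\,\text{pool}\big]\le\Gamma,\qquad \mathbb E\,\Gamma\le|\mathcal A|. \tag{8}$$

The second inequality follows from the definition of $\mu_j$.

**The true content scores high.** Call two slots close if their spots are within sup-distance $r+4\rho$. A tuple of slots splits into connected components under closeness. Different components depend on disjoint sets of tiles and of read counts, so they are independent. Let $\nu_j(y)$ be defined like $\mu_j(y)$, but counting only connected tuples. Then

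$$\mu_j(y)\le\sum_{\Pi}\prod_{B\in\Pi}\nu_{|B|}(y_B),\qquad \sum_y\nu_j(y)=O(M), \tag{9}$$

where $\Pi$ ranges over the partitions of $[j]$. The second bound holds because $Q$ has finite moments.

Condition on the read counts. Consider a tile with content $X$ and slot set $\mathcal S$, and a nonempty $A\in\mathcal A$ with $A\subseteq\mathcal S$. For nonempty $B\subseteq A$, the reads $Y_B$ have law $P_B$, so $\mathbb E[\nu_{|B|}(Y_B)/P_B(Y_B)]=O(M)$. By Markov's inequality, with probability $1-O(1/L)$ we have $\nu_{|B|}(Y_B)\le LM\,P_B(Y_B)$ for all these $B$. Since $W_A$ factors over any partition of $A$, (9) then gives

$${\rm sc}(X)\ge\min_\Pi\sum_{B\in\Pi}\Big(\log\frac{W_B(Y_B|X)}{P_B(Y_B)}-\log M\Big)-O(\log L). \tag{10}$$

By the law of large numbers, each log-likelihood ratio is $LI_\pi(B)+o(L)$ in probability. Also $\log M=bL+O(1)$. Hence ${\rm sc}(X)\ge L\psi(\mathcal S)-o(L)$ with probability tending to one.

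**The code.** Fix a small $\eta<\bar\psi/3$. Collect the tiles into groups of $g$, discarding fewer than $g$ tiles. Call a group *deficient* if the average of $\psi(\mathcal S)$ over its tiles is below $\bar\psi-\eta$. Choose the constant $g$ so large that this has probability at most $\eta$, and that $g(\bar\psi-3\eta)>b$.

Let $u=\lfloor gL(\bar\psi-3\eta)\rfloor$. Give each group its own table of $2^u$ independent entries, each consisting of $g$ independent tile contents. Encode the message with a Reed–Solomon code of rate $1-5\eta$ over $\mathbb F_{2^u}$, with one symbol per group. This is possible because $2^u\ge M$ for large $M$. Each symbol selects the table entry that is written on its group.

For each group, the decoder looks for a unique entry whose $g$ scores sum to at least $gL(\bar\psi-2\eta)$. If the group is not deficient, the true entry passes with probability $1-o(1)$. The false entries are independent of the pool. By (8), the probability that any of them passes is at most

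$$\Pr(\Gamma>L)+2^uL^g\,2^{-gL(\bar\psi-2\eta)}=o(1).$$

Groups are deficient independently of each other. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ at most a fraction $2\eta$ of the groups is decoded incorrectly. The Reed–Solomon code corrects these errors. So some choice of tables has vanishing average error probability, at a rate tending to $(1-5\eta)(\bar\psi-3\eta)/V$. Let $\eta\to0$. ∎

## B Proof of Lemma 2

### B.1 A bound for shuffled items

**Lemma 3.** *Let $\omega$ be a random message. Given $\omega$, let $Z_1,\dots,Z_m$ be independent, with finitely supported laws $P_1,\dots,P_m$ on a countable set. Suppose that each $P_i$ takes at most $2^{cL}$ values as $\omega$ varies. Then, for every fixed distribution $P^*$, the multiset $\mathcal Z$ of the $Z_i$ satisfies*

$$I(\omega;\mathcal Z)\le\sum_{i=1}^m\mathbb E\log\Big(1+\frac{P_i(Z_i)}{mP^*(Z_i)}\Big)+m(\log L+c+3).$$

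*Proof.* For $S\subseteq[m]$, write $P_S=\sum_{i\in S}P_i$. Let $\theta$ be a uniform permutation and $Y_j=Z_{\theta(j)}$, so that $I(\omega;\mathcal Z)=I(\omega;Y)$. Given $\omega$ and $Y_j=z$, the probability that $\theta(j)=i$ is $P_i(z)/P_{[m]}(z)$. Using $H(\theta|Y,\omega)\le\sum_jH(\theta(j)|Y_j,\omega)$, we get

$$H(Y|\omega)=\log m!+\sum_iH(Z_i|\omega)-H(\theta|Y,\omega)\ \ge\ \log m!-\sum_i\mathbb E\log P_{[m]}(Z_i).$$

Let $S$ contain each index independently with probability $1/L$, and let a genie reveal $G=(S,(P_i)_{i\in S})$. Then $I(\omega;G)\le cm$. The function $(mP^*+P_S)/(2m)$ is determined by $G$ and has total mass at most one. Hence

$$H(Y|G)\le\sum_i\mathbb E\log\frac{2m}{mP^*(Z_i)+P_S(Z_i)}.$$

We have $I(\omega;Y)\le I(\omega;G)+H(Y|G)-H(Y|\omega)$ and $m\log(2m)-\log m!\le3m$. Therefore

$$I(\omega;Y)\le(c+3)m+\sum_i\mathbb E\log\frac{P_{[m]}(Z_i)}{mP^*(Z_i)+P_S(Z_i)}.$$

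At the point $Z_i$, we bound the ratio by

$$\frac{P_{[m]}}{mP^*+P_S}\le\frac{P_{[m]}}{P_{S\cup\{i\}}}\Big(1+\frac{P_i}{mP^*}\Big).$$

To handle the first factor, fix $\omega$ and $z$. Summing over the $i$ with $P_i(z)>0$,

$$\sum_i\mathbb E_S\frac{P_i(z)}{P_{S\cup\{i\}}(z)}=L\,\mathbb E_S\sum_{i\in S}\frac{P_i(z)}{P_S(z)}\le L.$$

Multiplying by $P_{[m]}(z)$ and summing over $z$ gives $\sum_i\mathbb E[P_{[m]}(Z_i)/P_{S\cup\{i\}}(Z_i)]\le mL$. By Jensen's inequality, the logarithms of these factors contribute at most $m\log L$. ∎

### B.2 Application to the array

Let $\omega$ be the uniform message of a code. Cover all but $o(M)$ spots by disjoint translates of $\Lambda_r$. Their enlargements $\Lambda_r^+$ may overlap. The reads from uncovered spots have entropy $o(ML)$, so giving them to the decoder separately adds at most $o(ML)$ bits of information.

A genie reveals all the read counts, which are independent of $\omega$. For each box, it also reveals the empirical distribution $\pi$ of the $L$ layers of the codeword on the enlarged box. There are at most $(L+1)^{q^V}$ such distributions, so this costs $O(M\log L)$ bits.

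Condition on the genie's information. In each box, choose a partition attaining $\Phi_\pi(\mathcal S)$. Each block $B$ gives one item, the tuple $Y_B$ of its reads. Let $m$ be the total number of items, so that $\mathbb Em=O(M)$. The items are independent given $\omega$, and their multiset determines the multiset of reads from the boxes. Thus Lemma 3 applies with $c=V\log q$.

Let $P_{\pi,B}$ be the law of $Y_B$ when the layers are i.i.d. with law $\pi$. Let $j(B)$ be the largest read number among the slots of $B$, and put

$$w(\pi,B)=(L+1)^{-q^V}\,2^{-(r^d|\mathcal T|+1)\,j(B)}.$$

These weights sum to at most one over all empirical distributions $\pi$ and all finite nonempty sets $B$ of slots in $\Lambda_r$. So we can choose a distribution $P^*\ge\sum_{\pi,B}w(\pi,B)P_{\pi,B}$.

Consider an item whose enlarged box has content $x$. Its term in Lemma 3 is at most

$$\log\frac1{w(\pi,B)}+\log\Big(1+\frac Mm\Big)+1+\mathbb E\Big(\log\frac{W_B(Y_B|x)}{P_{\pi,B}(Y_B)}-\log M\Big)^+.$$

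Summed over the items, the first three terms have expectation $O(M\log L)$. Here we use the finite second moment of $Q$ and the bound $m\log(1+M/m)\le M\log e$.

Given $x$, the log-likelihood ratio is a sum of $L$ independent terms. Its mean is exactly $LI_\pi(B)$, because $\pi$ is the empirical distribution of the layers of $x$. Its variance is $O(L)$ uniformly in $\pi$ and $B$, since the second moment of an information density is bounded in terms of the input alphabet size alone. As $\log M\ge bL$, the last term is at most $L(I_\pi(B)-b)^++O(\sqrt L)$.

Sum over the blocks and boxes, and average over the genie's information. The read counts are independent of the empirical distributions, so

$$I(\omega;\text{pool})\le\frac{ML}{r^d}\,\sup_\pi\mathbb E\,\Phi_\pi(\mathcal S)+o(ML).$$

Fano's inequality completes the proof. ∎
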